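# Approximate adequacy and stochastic sum pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation-invariant conditional distribution can be generated from independent noise and the empirical measure of the input, but the empirical measure is as large as the input itself. We show that a few sums suffice whenever parts of the input can be summarized at all. Suppose that any part of an $n$-element input from an alphabet $\mathcal X$ can be replaced by a $b$-bit summary at a cost $\varepsilon$ in the output. No algebraic structure is assumed: the summary may be the state of a recurrent network that is only approximately invariant. With $\beta\approx b+\log n+\log|\mathcal X|$, we construct a stochastic sum-pooling network of logarithmic depth whose error is $O(\varepsilon\log n)$ at width quasi-polynomial in $\beta$. For any fixed $\gamma>0$, the error is $O(\varepsilon\beta^{\gamma}\log n)$ at polynomial width. The guarantee holds for every input, and hence under every exchangeable distribution. We also show that the factor $\log n$ is optimal, and that without noise the conclusion fails at every depth.

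## 1. Introduction

Neural networks for unordered data are organized around a pooling step. Bloem-Reddy and Teh (2020, Theorem 11) gave a statistical explanation: for an exchangeable input $\mathbf X_n$, the conditional distribution of $Y$ is permutation-invariant exactly when $Y=f(\eta,\mathbb M_{\mathbf X_n})$. Here $\eta$ is independent noise and $\mathbb M_{\mathbf X_n}=\sum_i\delta_{X_i}$ is the empirical measure. This is a sum-pooling representation, but it compresses nothing. Those authors noted that symmetric, recursively computable statistics are sums in an Abelian semigroup. They left open the choice of pooling operation, and the approximation of invariant distributions by a given architecture.

The summaries met in practice seldom obey exact algebraic laws. A recurrent aggregator trained on shuffled data is only nearly invariant, and a coreset loses accuracy each time it is merged. The relevant question is therefore:

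> *If the input can be summarized, in any way and only approximately, can it be summarized by sums?*

We show that it can, for all deterministic summaries, provided that the sums have access to outsourced noise.

*Outline.* The rest of this section reviews related work, describes the results and fixes notation. Section 2 defines approximate adequacy and sum-pooling networks. Section 3 states the main theorem, and Section 4 proves two lower bounds. Section 5 discusses limitations. The proof of the main theorem is in Appendices A–C.

### 1.1. Pooling in Deep Learning

Sum pooling is universal (Zaheer et al., 2017), but universality for continuous functions requires a pooled dimension that grows at least linearly in $n$ (Wagstaff et al., 2019). Proposed alternatives include recurrent aggregators (Murphy et al., 2019; Soelch et al., 2019), recurrent networks regularized towards invariance (Cohen-Karlik et al., 2020), and learned commutative monoids (Ong and Veličković, 2022). Rosenbluth et al. (2023) compared sum, mean and max aggregation in ReLU graph networks. These works study particular operations. We compare sums with all summaries of a given size.

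### 1.2. Summaries in Statistics and Streaming

Adequacy, the predictive counterpart of sufficiency, is due to Skibinsky (1967). The semigroup structure of exact sufficient statistics is developed by Lauritzen (1988).

The closest results are in the theory of data streams. Feldman et al. (2010) converted streaming algorithms for symmetric functions into merge operations. The merge need not be addition, and their treatment of approximation requires an exactly symmetric intermediate quantity.

Streaming algorithms have also been converted into linear sketches (Ganguly, 2008; Li et al., 2014; Hosseini et al., 2019; Kallaugher and Price, 2020). Those reductions require updates that can be cancelled, by deletions or modular arithmetic. Kallaugher and Price explain the difficulty with approximate algorithms: two inputs with the same state give a linear relation, but the error grows with each use of it. They avoid this by inserting loops of cancelling updates. The input of a set network admits no cancellation, so a different argument is needed.

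### 1.3. Overview of Main Results

*Approximate summaries can be replaced by sums.* From an arbitrary $b$-bit summary we construct a stochastic sum-pooling network that outputs a surrogate for the empirical measure. With high probability, the surrogate can be reached from the true empirical measure by $O(\log n)$ exchanges of parts with equal summaries (Theorem 3). The summary's error is thus incurred logarithmically often, although all $n$ elements may be replaced.

*The logarithm is necessary.* Some functions with $\varepsilon$-adequate summaries of $O(\log n)$ bits cannot be estimated to within $\varepsilon(\log n)/8$ unless $n^{\Omega(1)}$ features are pooled (Theorem 6).

*The noise is necessary.* Some conditional distributions have polylogarithmic summaries at every fixed accuracy, yet deterministic sum pooling needs $n^{\Omega(1)}$ features in total, however they are divided among layers (Theorem 7).

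*Contributions.* The proof uses pigeonhole relations, partial colouring, a finite de Finetti theorem and Croot–Sisask almost-periodicity, each credited where it appears. These tools control random tuples, or small sets of elements available in many copies. The main new steps, Propositions 13 and 15, turn this into control of all tuples from a large set.

### 1.4. Technicalities and Notation

The alphabet $\mathcal X$ is finite, and logarithms are to base two. A multiset is a vector $u\in\mathbb N^{\mathcal X}$, its size is $|u|$, and inequalities between vectors are coordinatewise. We identify an element with its unit vector, and a set or tuple with the sum of its elements. Thus $\mu A$ consists of $\mu$ copies of each element of $A$. Vector-valued maps on $\mathcal X$ are extended linearly. Constants in $O(\cdot)$ are absolute unless marked otherwise.

## 2. Approximate Adequacy and Sum Pooling

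Let $F$ map multisets of size $n$ into a metric space with metric $d$. The main case is $F(m)=P(Y\in\cdot\mid\mathbb M_{\mathbf X_n}=m)$, with $Y$ in a standard Borel space and $d$ the total variation distance.

**Definition 1.** A *$b$-bit summary* is a map $S$ from multisets of size at most $n$ to $\{0,1\}^b$. It is *$\varepsilon$-adequate* for $F$ if
$$d\big(F(u+w),F(u'+w)\big)\le\varepsilon\quad\text{whenever}\quad S(u)=S(u'),\quad |u|=|u'|=n-|w|.$$

We do not assume that summaries can be updated or merged.

**Example 1** (Nearly invariant recurrent networks). Consider a recurrent network with deterministic updates and $b$ bits of state, whose output may be a predictive distribution. Suppose its outputs on any two orderings of an input are within $\delta$. Let $F(m)$ be its output on $m$ in sorted order, and $S(u)$ its state after reading $u$ in sorted order. Reading $u$ or $u'$ before $w$ shows that $S$ is $2\delta$-adequate.

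**Example 2** (Semigroups and coresets). Pooling in an Abelian semigroup of order $2^b$ is $0$-adequate for every function of the pooled value. A coreset that can stand in for $u$ with error $\delta$, whatever the other data, is $2\delta$-adequate.

**Definition 2.** A *stochastic sum-pooling network* of depth $L$ and width $W$ computes
$$\Pi_\ell=\sum_{i=1}^n\phi_\ell(\eta,\eta_i,X_i,\Pi_1,\dots,\Pi_{\ell-1}),\qquad \ell=1,\dots,L,$$
and outputs $f(\eta,\Pi_1,\dots,\Pi_L)$. Each $\phi_\ell$ takes values in $\{0,1\}^W$, and $\eta,\eta_1,\dots,\eta_n$ are i.i.d. uniform and independent of the input. The pooling is *deterministic* if the $\phi_\ell$ ignore the noise.

The maps $\phi_\ell$ and $f$ are arbitrary measurable functions. Each pooled coordinate is a count, so the input cannot be hidden in the digits of a real number. The conditional distribution of the output is exactly permutation-invariant.

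## 3. Functional Representations by Sums

Fix a $b$-bit summary $S$ and any number
$$\beta\ \ge\ b+\log(n+1)+\log|\mathcal X|+1 .$$
From now on we append $|u|$ to $S(u)$, so that $S$ determines size and takes at most $2^\beta$ values.

A *move* replaces a multiset $z$ by $z-u+u'$, where $u\le z$ and $S(u)=S(u')$. Let $\operatorname{dist}(z,z')$ be the least number of moves leading from $z$ to $z'$. If $S$ is $\varepsilon$-adequate for $F$, then
$$d(F(m),F(m'))\le\varepsilon\operatorname{dist}(m,m').\tag{1}$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every summary $S$ and integer $2\le\lambda\le\beta$, some stochastic sum-pooling network with*
$$L\le \frac{2\log n}{\log\beta}+2,\qquad W\le\beta^{\,C\log\beta/\log\lambda}$$
*outputs a multiset $\widehat m$ of size $n$ with the following property. For every input, with empirical measure $m$,*
$$P\big(\operatorname{dist}(m,\widehat m)\le C\lambda\log n\big)\ge1-1/\beta .$$

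Taking $\lambda=2$ gives $O(\log n)$ moves at width $\beta^{O(\log\beta)}$. Taking $\lambda\approx\beta^\gamma$ gives width $\beta^{O(1/\gamma)}$. The network depends only on $S$, so it serves every $F$ for which $S$ is approximately adequate.

**Corollary 4.** *Let $P_{Y|\mathbf X_n}$ be permutation-invariant, and let $S$ be $\varepsilon$-adequate for it in total variation. Some network of the size given in Theorem 3 has an output $\widehat Y$ such that, for every distribution of $\mathbf X_n$,*
$$d_{\rm TV}\big((\mathbf X_n,Y),(\mathbf X_n,\widehat Y)\big)\le C\lambda\varepsilon\log n+1/\beta .$$

*Proof.* Draw $\widehat Y$ from $F(\widehat m)$ using fresh noise, and apply (1). ∎

The small power of $\beta$ matters because summaries usually grow as $\varepsilon$ decreases. A loss linear in $b$ would give nothing when $b\approx\varepsilon^{-2}$.

**Corollary 5.** *Fix $k\ge1$, and let $n\ge2$ and $|\mathcal X|\le n^k$. Suppose that for every $\varepsilon\le1/2$ the invariant distribution $P_{Y|\mathbf X_n}$ has an $\varepsilon$-adequate summary of at most $(\varepsilon^{-1}\log n)^k$ bits. Then for every $\delta\le1/2$, a network of depth $O(\log n)$ and width $(\delta^{-1}\log n)^{O_k(1)}$ reproduces it within total variation $\delta$ on every input.*

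*Proof.* Take $\beta=C_k(\varepsilon^{-1}\log n)^k$ and $\lambda=\lceil\beta^{1/(2k)}\rceil$. The width is at most $\beta^{2Ck}$, and the error is $O_k(\sqrt\varepsilon\log^{3/2}n)$. Let $\varepsilon$ be a small multiple of $\delta^2/\log^3n$. ∎

The proof of Theorem 3 has three parts.

1. Logarithmically many moves bring the input close, in $\ell_1$, to a scaled copy of a small random sample. These moves can preserve any short list of sums.
2. Logarithmically many more concentrate the remaining difference on a few elements, which we cannot choose.
3. On a set containing most of the input, there is a short list of sums with the following property: every sparse, small difference that preserves them can be removed in a few moves. These moves need auxiliary elements, which are produced from another part of the input and afterwards returned to it.

The network pools the sample and the sums, and treats the elements outside the set in later layers.

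## 4. Limits of the Representation

### 4.1. The Loss of Accuracy

**Theorem 6.** *Let $\mathcal X=\{1,\dots,2n\}$ and $F(m)=\log\max_xm(x)$. Then $F$ has a $1$-adequate summary of $O(\log n)$ bits. Any stochastic network that estimates $F$ with error less than $(\log n)/8$, with probability at least $4/5$ on every input, has $LW=\Omega(n^{1/4}/\log n)$.*

*Proof.* Take $S(u)=\|u\|_\infty$. It is $1$-adequate because $\|u+w\|_\infty$ lies between $\max(\|u\|_\infty,\|w\|_\infty)$ and twice that number.

For the lower bound we follow the reduction of Alon et al. (1999). In $t$-party disjointness, the players hold subsets of $\{1,\dots,N\}$. These either are pairwise disjoint, or have one element common to all and are otherwise disjoint. Deciding which, with error probability $1/5$ and a shared blackboard, requires $\Omega(N/t^2)$ bits (Bar-Yossef et al., 2004).

Take $N=\lfloor n/2\rfloor$ and $t=\lceil n^{1/4}\rceil$. The players announce the sizes of their sets, and the first adds distinct elements larger than $N$ to bring the total to $n$. Then $F$ equals $0$ or $\log t$. They evaluate the network by announcing their partial sums in each layer, at a cost of $O(tLW\log n)$ bits. Hence $tLW\log n=\Omega(n/t^2)$. ∎

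### 4.2. On the Necessity of Stochasticity

Let $q$ be a power of $16$, and put $\mathcal X=\mathbb F_q$, $N=q^{3/4}$ and $n=qN$. Let $m_0$ contain $N$ copies of each element. Let $\mathcal C$ consist of the functions $\chi(x)=(-1)^{\operatorname{Tr}p(x)}$, with $p$ a polynomial of degree at most three. For uniform $p$, the values of $\chi$ are four-wise independent uniform signs. Let $Y$ be Bernoulli with parameter
$$F(m)=\frac1{2n}\max_{\chi\in\mathcal C}|\langle\chi,m-m_0\rangle| .$$

**Theorem 7.** *For every $\varepsilon\in(0,1)$, this distribution has an $\varepsilon$-adequate summary of $O(\varepsilon^{-2}\log^2n)$ bits. Any network with deterministic pooling that reproduces it with total variation error less than $3/16$ on every input has $LW=\Omega(n^{1/7}/\log^2n)$.*

*Proof.* By Hoeffding's inequality, every nonempty $u$ has a sample of $O(\varepsilon^{-2}\log q)$ elements that matches the average of each $\chi\in\mathcal C$ within $\varepsilon$. Such a sample is an $\varepsilon$-adequate summary.

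Let $\psi:\mathcal X\to\{0,1\}^{LW+1}$ list the constant $1$ and all the features used on input $m_0$. By induction on layers, every $m$ with $\psi(m)=\psi(m_0)$ gives the same pooled values.

By Lemma 8(ii) below, every subset of $\mathcal X$ contains a set of at most $k=O(LW\log^2q)$ elements whose features express those of its other elements with coefficients in $\{-1,0,1\}$. Suppose $k\le q^{1/4}/8$. Remove such sets $D_1,\dots,D_N$ successively. Their union $D$ has at most $q/8$ elements. For $a\notin D$ choose $h_i(a)\in\{-1,0,1\}^{D_i}$ with $\psi(a-h_i(a))=0$, and put
$$v=\sum_{i=1}^N\sum_{a\notin D}\chi(a)\big(a-h_i(a)\big).$$
Then $\psi(v)=0$, and $v(a)=N\chi(a)$ outside $D$. For $x\in D$ and random $\chi$ we have $\mathbb E\,v(x)^4\le3q^2$, so $P(|v(x)|>N)\le3/q$. Some $\chi$ therefore gives $\|v\|_\infty\le N$.

For this $\chi$, the vector $m_0+v$ is a multiset of size $n$, and $\langle\chi,v\rangle\ge N(q-2|D|)\ge3n/4$. So $F(m_0+v)\ge3/8$ and $F(m_0)=0$, although the output has the same distribution on both inputs. ∎

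## 5. Discussion

Among the maps of Definition 2, sums with noise can replace any approximate deterministic summary, at the costs given in Theorem 3. The theorem bounds the number of pooled features and layers. It does not bound the cost of evaluating or learning $\phi_\ell$ and $f$, and we have not optimized its exponents.

### 5.1. Open Questions

*Optimal loss at polynomial width.* We attain the optimal factor $\log n$ only at quasi-polynomial width. Proposition 13 is the sole source of this cost.

*Recurrent and stochastic summaries.* The summary in Theorem 6 is not a recurrent state, so the loss may be smaller in Example 1. We also do not treat random summaries that are accurate only in distribution, for each continuation $w$ separately.

## Appendix A. Auxiliary Lemmas

Moves are reversible, and remain available when elements are added. We say that $z$ *yields* $y$ in $k$ moves if $\operatorname{dist}(z,z')\le k$ for some $z'\ge y$. In that case, producing $y$ and later undoing its production gives
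$$\operatorname{dist}(z+u,z+u')\le2k+\operatorname{dist}(y+u,y+u').\tag{2}$$
For any function $\sigma$ on multisets that determines size, *$\sigma$-moves* are defined with $\sigma$ in place of $S$.

The first lemma is the usual pigeonhole argument on subset sums, combined with sampling as in Clarkson (1995). Let $x_0,\dots,x_t$ be integer vectors, and write $x_U=\sum_{i\in U}x_i$. Say that $i$ is *spanned* by a set $I\not\ni i$ if $\sigma(x_i+x_U)=\sigma(x_V)$ for some $U,V\subseteq I$.

**Lemma 8.** *Let $\sigma$ be any function with at most $2^B$ values on the subset sums, where $B\ge1$.*

*(i) At most $B$ indices are not spanned by the others. If the sequence is random and exchangeable, then $0$ is spanned by the others with probability at least $1-B/(t+1)$.*

*(ii) Some set of $O(B\log(t+2))$ indices spans every index outside it.*

*Proof.* (i) Otherwise two distinct sets $U,V$ of unspanned indices have $\sigma(x_U)=\sigma(x_V)$. An index lying in exactly one of them is then spanned.

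(ii) By (i), a random set of $\lceil2B\rceil$ of the remaining indices spans, on average, at least half of the rest. Keep a set that does so, discard what it spans, and repeat. When at most $\lceil2B\rceil$ indices remain, keep them all. ∎

The next lemma is a form of partial colouring (Beck, 1981). A *coin* is a multiset $2^jx$, with $j\ge0$ and $x$ a single element.

**Lemma 9.** *Let $z$ be a sum of $t\ge1$ coins. Let $\sigma$ determine size and take at most $2^B$ values on multisets of size at most $|z|$, where $B\ge1$. Then at most $6\log t$ $\sigma$-moves, all within the support of $z$, turn $z$ into a sum of at most $6B$ coins.*

*Proof.* If $t>6B$, then more than $2^{5t/6}$ sets of coins have the same value of $\sigma$. A Hamming ball of radius $t/4$ has at most $2^{0.82t}$ points. So two of these sets satisfy $|U\triangle V|>t/4$, and we may assume $|U\setminus V|>t/8$.

Replace the coins of $U$ by copies of those of $V$. This deletes the coins of $U\setminus V$ and doubles those of $V\setminus U$, leaving at most $7t/8$ coins. Repeat. ∎

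We also apply $\sigma$-moves to lists $(z_1,\dots,z_J)$, regarded as multisets on $\mathcal X\times\{1,\dots,J\}$. The individual copies of elements in a multiset are called *items*.

**Lemma 10.** *Let $\sum_\ell|z_\ell|\le n$. Let $\sigma$ take at most $2^B$ values on lists of total size at most $n$, and determine the size of each entry. Let $T_\ell$ retain each item of $z_\ell$ independently with probability $p_\ell=2^{-j_\ell}$.*

*Then at most $\max_\ell j_\ell$ $\sigma$-moves turn $(z_\ell)_\ell$ into a list $(T'_\ell/p_\ell+e_\ell)_\ell$. Here $T'_\ell\subseteq T_\ell$, the multiset $e_\ell$ is supported in the support of $z_\ell$, and*
$$\mathbb E|e_\ell|=\mathbb E|T_\ell\setminus T'_\ell|/p_\ell\le4\sqrt{JB|z_\ell|/p_\ell}.$$

*Proof.* Give each item independent fair bits, and let $T_\ell$ consist of the items whose first $j_\ell$ bits equal one. Initially all items are *live*.

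Step $j=0,1,\dots$ involves the live items of the entries with $j_\ell>j$, each of which is present in $2^j$ copies. Let $t_\ell$ be their number in entry $\ell$. Give each weight $t_\ell^{-1/2}$, and measure the distance between two sets of these items by the weight of their symmetric difference. The squared weights sum to at most $J$.

Let $H$ be the set whose next bit is one, and $H^c$ its complement. Choose $H'$ nearest to $H$ subject to $\sigma(2^jH')=\sigma(2^jH^c)$, and replace $2^jH^c$ by $2^jH'$. The items of $H\cap H'$ now have $2^{j+1}$ copies and stay live. The copies of $H\triangle H'$ are assigned to the $e_\ell$.

Marton's transportation inequality (see Boucheron et al., 2013, Ch. 8) says that a law $Q$ on sets is within Wasserstein distance $\sqrt{J\,{\rm KL}(Q\|P)/2}$ of the uniform law $P$ in this metric. Condition on a value of $\sigma(2^jH^c)$ that has probability $\alpha$. The laws of $H$ and $H^c$ then both have divergence $\ln(1/\alpha)$ from $P$. So the conditional mean distance from $H$ to $H'$ is at most $\sqrt{2J\ln(1/\alpha)}$. By Jensen's inequality, the overall mean is at most $\sqrt{2JB}$.

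Since $\mathbb Et_\ell\le2^{-j}|z_\ell|$, we obtain
$$\mathbb E|e_\ell|\le\sum_{j<j_\ell}2^j\sqrt{2JB\,2^{-j}|z_\ell|}\le4\sqrt{JB|z_\ell|/p_\ell}.$$
Let $T'_\ell$ be the final live set. Sizes are preserved, so $|T'_\ell|/p_\ell+|e_\ell|=|z_\ell|=\mathbb E|T_\ell|/p_\ell$. This gives the equality. ∎

We use the entropic form of the finite de Finetti theorem (cf. Brandão and Harrow, 2013).

**Lemma 11.** *Let $\xi_1,\dots,\xi_{qt}$ be exchangeable, each with at most $2^B$ possible values. For some $j\le(q-1)t$, the predictive law $\nu$ of $\xi_{j+1}$ given $\Xi=(\xi_1,\dots,\xi_j)$ satisfies*
$$\mathbb E\,d_{\rm TV}\big(P(\xi_{j+1},\dots,\xi_{j+t}\in\cdot\mid\Xi),\ \nu^{\otimes t}\big)\le\sqrt{tB/q}.$$

*Proof.* The entropies $H_j=H(\xi_{j+1}\mid\xi_1,\dots,\xi_j)$ decrease within $[0,B]$. So $H_j-H_{j+t-1}\le B/q$ for some $j\in\{0,t,\dots,(q-1)t\}$. The expected divergence between the two laws is $\sum_{i<t}(H_j-H_{j+i})\le tB/q$. Apply Pinsker's inequality. ∎

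A *$\nu$-tuple* is an exchangeable random tuple whose coordinates have law $\nu$. The coordinates may be dependent in any way.

**Lemma 12.** *Let $\nu$ be a law on a finite set, and $\mathcal B$ a permutation-invariant family of $K$-tuples. Suppose every $\nu$-tuple of length $K$ lies in $\mathcal B$ with probability at most $\theta$. Then some $\Gamma$ with $\nu(\Gamma)\ge1-\theta$ satisfies $\Gamma^K\cap\mathcal B=\emptyset$.*

*Proof.* Choose weights $\alpha_\tau\ge0$, for $\tau\in\mathcal B$, with maximum total subject to $\nu'=\nu-K^{-1}\sum_\tau\alpha_\tau\tau\ge0$. Output a random permutation of $\tau$ with probability $\alpha_\tau$, and $(x,\dots,x)$ with probability $\nu'(x)$. This is a $\nu$-tuple, so $\sum_\tau\alpha_\tau\le\theta$.

Let $\Gamma$ be the support of $\nu'$. Its complement has $\nu$-mass at most $\sum_\tau\alpha_\tau$. Any member of $\mathcal B\cap\Gamma^K$ could be given more weight, so there is none. ∎

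## Appendix B. Linear Structure of an Arbitrary Summary

Throughout this appendix $0<\theta<1/2$.

### B.1. Producing Elements from a Sample

**Proposition 13.** *For an integer $r\ge1$ put*
$$K=\lambda^r,\qquad t=\lceil2\lambda r\beta/\theta\rceil,\qquad t_0=\lceil K\beta+\log(1/\theta)\rceil\,Kt^r .$$
*Let $\mu$ be a positive integer with $\mu t_0\le n$, and let $\nu$ be a law on $\mathcal X$. There is a set $\Omega$ with $\nu(\Omega)\ge1-\theta$ and the following property. If $y$ is the sum of $t_0$ independent draws from $\nu$, then with probability at least $1-\theta$, the multiset $\mu y$ yields $\mu A$ in $\lambda r$ moves for every $A\subseteq\Omega$ with $|A|\le K$.*

*Proof.* Let $\tau$ be any $\nu$-tuple of length $K$. We remove its dependence in $r$ stages. Let $y_0,\dots,y_r$ be independent, where $y_r=\tau$ and $y_j$ is the sum of $(\lambda t)^{r-j}$ independent copies of the first $\lambda^j$ coordinates of $\tau$. In particular, $y_0$ is the sum of $Kt^r$ independent draws from $\nu$.

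For $j\ge1$, cut each copy in $y_j$ into $\lambda$ equal blocks. Collecting the $i$th blocks gives $y_j=u_1+\dots+u_\lambda$, where by exchangeability all the $u_i$ have the same law. Moreover, $y_{j-1}$ is the sum of $\lambda t$ independent multisets with that law.

Assign $t$ of these to each $u_i$, and apply Lemma 8(i) with $\sigma(u)=S(\mu u)$. All arguments of $S$ have size at most $\mu Kt^r\le n$. Except with probability $\beta/t$, the assigned multisets, scaled by $\mu$, yield $\mu u_i$ in one move. Taking all $i$ and $j$, we find that $\mu y_0$ yields $\mu\tau$ in $\lambda r$ moves, except with probability $\theta/2$.

Call a fixed tuple $\tau$ *bad* if $\mu y_0$ yields $\mu\tau$ in $\lambda r$ moves with probability less than $1/2$. This notion depends only on $\nu$. By the above, every $\nu$-tuple is bad with probability at most $\theta$, so Lemma 12 gives a set $\Omega$ with no bad tuples.

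Finally, $y$ consists of $\lceil K\beta+\log(1/\theta)\rceil$ independent copies of $y_0$. Take a union bound over the at most $2^{K\beta}$ tuples from $\Omega$, and pad each nonempty $A$ to a $K$-tuple by repetition. ∎

### B.2. Linear Structure on Small Sets

The next result is a Bogolyubov-type statement in the spirit of Sanders (2012). Its first two steps adapt the argument of Croot and Sisask (2010). The dimension $c$ does not depend on the size of the set.

**Proposition 14.** *There is an integer $c=O(\beta^6)$, depending only on $\beta$, with the following property. Let $s,\rho,\mu$ be positive integers with $\mu\ge800s\beta\rho$ and $s\mu\le n$. Every $A\subseteq\mathcal X$ with $|A|\le s$ has a map $h_A:A\to\{-1,0,1\}^c$ such that*
$$\operatorname{dist}(Z,Z+v)\le6\log(s\beta)+2\quad\text{for all multisets }Z\ge\tfrac12\mu A\tag{3}$$
*whenever $v\in\mathbb Z^A$, $\|v\|_1\le\rho$ and $h_A(v)=0$.*

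*Proof.* Put $k_0=\lceil24\beta\rceil$ and $M=8sk_0\rho$, so that $2M\le\mu/2$. Let $\mathcal K$ be a largest level set of $S$ in $\{0,\dots,M\}^A$. Let $\mathcal B$ be this box enlarged by $(k_0+1)\rho$ on every side. Enlarging multiplies its cardinality by at most $e^{1/2}$, so $|\mathcal B|\le2^{\beta+1}|\mathcal K|$. Define
$$\Phi(y)=\frac{|\{x\in\mathcal K:\ y+x\in\mathcal K+\mathcal K\}|}{|\mathcal K|},\qquad y\in\mathbb Z^A .$$
For $u,u'\in Q=\{0,\dots,\rho\}^A$, write $u\sim u'$ if $|\Phi(y+u)-\Phi(y+u')|\le1/(2k_0)$ for all but at most $|\mathcal K|/(2k_0)$ points $y\in\mathcal B$. In that case call $u-u'$ an *almost-period*.

*Step 1: a sum of at most $k_0$ almost-periods costs two moves.* Let $E=\sum_i(u_i-u'_i)$ be such a sum, with partial sums $E_i$. For $y\in\mathcal K$, the point $y+E_{i-1}-u'_i$ lies in $\mathcal B$. Therefore $|\Phi(y+E_i)-\Phi(y+E_{i-1})|\le1/(2k_0)$ for all but $|\mathcal K|/(2k_0)$ choices of $y$. Some $y\in\mathcal K$ works for every $i$.

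Since $\Phi(y)=1$, we get $\Phi(y+E)>0$. Hence $y+E+x=x'+x''$ for some $x,x',x''\in\mathcal K$. Any $Z\ge2MA$ contains $x+y$, and replacing $x$ by $x'$ and $y$ by $x''$ turns it into $Z+E$.

*Step 2: almost-periods are plentiful.* For $u\in Q$, let $G_u$ be the set of $(x_1,\dots,x_k)\in(\mathcal K+u)^k$ for which
$$\Big|\Phi(y+u)-\frac1k\sum_{i=1}^k\mathbf 1\{y+x_i\in\mathcal K+\mathcal K\}\Big|\le\frac1{4k_0}$$
at all but at most $|\mathcal K|/(4k_0)$ points $y\in\mathcal B$. For a uniform tuple, each $y$ fails with probability at most $2e^{-k/(8k_0^2)}$. By Markov's inequality, some $k=O(\beta^3)$ ensures $|G_u|\ge|\mathcal K|^k/2$ for all $u$.

All the $G_u$ lie in $\mathcal B^k$, so a maximal disjoint family of them has at most $2^{1+(\beta+1)k}$ members. If $G_u$ meets $G_{u'}$, then $u\sim u'$. Hence there is a map $\kappa:Q\to Q$, with $2^{O(\beta^4)}$ values, such that $u\sim\kappa(u)$ for all $u$.

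*Step 3: the map $h_A$.* On subsets $U\subseteq A$, the function $\sigma(U)=(\kappa(2^jU))_{1\le2^j\le\rho}$ has $2^{O(\beta^5)}$ values. Since $s\le n$, Lemma 8(ii) gives a spanning set $D\subseteq A$ of size $O(\beta^6)$.

For $a\notin D$ choose $U_a,V_a\subseteq D$ with $\sigma(a+U_a)=\sigma(V_a)$, and put $h_A(a)=V_a-U_a$. For $a\in D$ put $h_A(a)=a$. These vectors lie in $\{-1,0,1\}^D$, which we identify with a subset of $\{-1,0,1\}^c$.

Let $R_a=a-h_A(a)\in\{-1,0,1\}^A$. Whenever $2^j\le\rho$, the vector $\pm2^jR_a$ is a sum of two almost-periods.

*Step 4: the kernel of $h_A$.* If $h_A(v)=0$, then $v=\sum_av(a)R_a$. Write this as $R(\omega)$, where $\omega$ is a multiset of at most $\rho$ symbols $(a,\pm)$, and $R$ adds the corresponding vectors $\pm R_a$. By binary expansion, $\omega$ is a sum of at most $s\beta$ coins.

Apply Lemma 9 to $\omega$ with the function $\omega'\mapsto(|\omega'|,S(\rho A+R(\omega')))$, which has at most $2^{2\beta}$ values. Exchanging $\omega_1\le\omega$ for $\omega_2$ corresponds to a single move on $Z+R(\omega)$, namely replacing $\rho A+R(\omega_1)$ by $\rho A+R(\omega_2)$. This move is available because $Z\ge2\rho A$.

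After at most $6\log(s\beta)$ moves we reach $Z+R(\omega^*)$, where $\omega^*$ consists of at most $12\beta$ coins, each of size at most $\rho$. By Step 3, $R(\omega^*)$ is a sum of at most $k_0$ almost-periods. Step 1 completes the proof. ∎

### B.3. From Small Sets to Large Sets

The label $h_A(x)$ depends on $A$, whereas a network must compute the label of $x$ from $x$ alone. The next proposition removes this dependence.

**Proposition 15.** *Given positive integers $c,K$, there is an integer $s=(cK\beta/\theta)^{O(1)}$ with the following property. Let $\Omega\subseteq\mathcal X$, $\mathcal P\subseteq\mathbb Z^\Omega$ and $\rho>0$. Suppose every $A\subseteq\Omega$ with $|A|\le s$ has a map $h_A:A\to\{-1,0,1\}^c$ such that*
$$\{v\in\mathbb Z^A:\ \|v\|_1\le\rho,\ h_A(v)=0\}\subseteq\mathcal P .$$
*Then for every law $\nu$ on $\Omega$ there are $\Gamma\subseteq\Omega$ and $g:\Gamma\to\{-1,0,1\}^c$, with $\nu(\Gamma)\ge1-\theta$, such that*
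$$\{v\in\mathbb Z^\Gamma:\ |\operatorname{supp}v|\le K,\ \|v\|_1\le\rho/s,\ g(v)=0\}\subseteq\mathcal P+\mathcal P .$$

*Proof.* Choose a polynomially bounded $t$ with $2Kc\log(2t+3)/(t+1)\le\theta/2$, and require $s\ge K(t+1)$. We work with labelled elements $(x,g)\in\Omega\times\{-1,0,1\}^c$. There are at most $2^B$ of them, where $B=\beta+2c$. Call a labelled tuple *consistent* if a single map $h_A$ gives all its labels.

*Step 1: independent tuples.* Draw $x_1,\dots,x_s$ independently from $\nu$, and let $A$ be the set drawn. The pairs $\xi_i=(x_i,h_A(x_i))$ are exchangeable. Apply Lemma 11 with $q=\lceil16tB/\theta^2\rceil$, obtaining $j$ and $\Xi$ with expected error at most $\theta/4$.

The variables $x_{j+1},\dots,x_s$ are independent, and each has the same mutual information with $\Xi$. Hence
$$I(x_{j+1};\Xi)\le\frac{H(\Xi)}{s-j}\le\frac{qtB}{s-qt}.$$
For a polynomially bounded $s$, Pinsker's inequality therefore puts the conditional law of $x_{j+1}$ within expected distance $\theta/4$ of $\nu$.

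Fix a value of $\Xi$ at which the two errors satisfy $\delta_1+\delta_2\le\theta/2$, and let $\nu'$ be the predictive law there. Then $t$ independent draws from $\nu'$ are consistent with probability at least $1-\delta_1$. Also, the $\Omega$-marginal of $\nu'$ is within $\delta_2$ of $\nu$.

*Step 2: dependent tuples.* Call a labelled tuple $((x_i,g_i))_{i\le K}$ *good* if $\sum_i\alpha_ix_i\in\mathcal P+\mathcal P$ for every $\alpha\in\mathbb Z^K$ with $\|\alpha\|_1\le\rho/s$ and $\sum_i\alpha_ig_i=0$.

Let $\tau_0,\dots,\tau_t$ be independent copies of any $\nu'$-tuple of length $K$. Let $A$ be the set of all elements of $\Omega$ occurring in them, and extend each label $g$ of an element $x$ to $(g,h_A(x))$. Let $\zeta$ list the first coordinates of $\tau_1,\dots,\tau_t$. These are independent draws from $\nu'$, so $\zeta$, with its original labels, is consistent with probability at least $1-\delta_1$.

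Permuting the tuples, or the coordinates within a tuple, does not change $A$. So for each $i$, the extended labels of the $i$th coordinate of $\tau_0$ and of the entries of $\zeta$ form an exchangeable sequence. Their subset sums take at most $(2t+3)^{2c}$ values. Apply Lemma 8(i) with $\sigma$ the identity. Except with probability $\theta/2$, every extended label in $\tau_0$ is a combination of those in $\zeta$ with coefficients in $\{-1,0,1\}$.

Suppose both events occur, and let $v=\sum_i\alpha_ix_i$ be formed from $\tau_0$ as in the definition of goodness. Substituting these combinations gives an integer combination $v'$ of the entries of $\zeta$ with the same total extended label. Its coefficients have $\ell_1$-norm at most $t\rho/s$.

Then $h_A(v-v')=0$ and $\|v-v'\|_1\le\rho$, so $v-v'\in\mathcal P$. The original labels of $v'$ sum to zero and $\zeta$ is consistent, so $v'\in\mathcal P$. Thus every $\nu'$-tuple is good with probability at least $1-\theta/2-\delta_1$.

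*Step 3: all tuples.* Lemma 12 gives a set of labelled elements, of $\nu'$-mass at least $1-\theta/2-\delta_1$, all of whose $K$-tuples are good. Let $\Gamma$ be its projection to $\Omega$, and let $g(x)$ be any label with which $x$ occurs in it. Then $\nu(\Gamma)\ge1-\theta$. Padding the support of $v$ to a $K$-tuple with zero coefficients gives the conclusion. ∎

## Appendix C. Proof of Theorem 3

Shared noise can select among networks of given depth and width. Their vectors of success probabilities, indexed by the finitely many multisets $m$, therefore form a convex set. By the minimax theorem, it suffices to fix a prior on $m$ and construct a network that fails with probability at most $1/(2\beta)$ under it.

### C.1. Parameters and Primitives

Take $c$ from Proposition 14, and put
$$\theta=\frac1{25\beta^3},\qquad B=(c+2)\beta^2 .$$
Take $s$ from Proposition 15 with $K=\lceil12B\rceil$, so that $s=\beta^{O(1)}$. Take $t_0$ from Proposition 13 with $r=\lceil\log(2s)/\log\lambda\rceil$. Put
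$$N_1=128\beta^2Bt_0^2/\theta^2,\qquad N_2=6400s^2\beta N_1,\qquad N_3=64\beta BN_2^2/\theta^2 .$$
These numbers are all $\beta^{O(r)}$, and $r=O(\log\beta/\log\lambda)$.

*Reading.* One layer of width $O(N\beta)$ recovers the multiset of marked items, provided there are at most $N$ of them. Embed $\mathcal X$ in a prime field of order greater than $\max(n,|\mathcal X|)$ and at most twice that. Pool the number of marked items and the binary digits of their first $N$ powers. Newton's identities then determine the multiset.

*Drawing.* If the number of marked items is known and at least $j$, one layer of width $O((j+1)\beta/\theta)$ provides $j$ independent uniform draws from them, except with probability $\theta$. Subsample at a rate that, by Chebyshev's inequality, leaves between $j$ and $O((j+1)/\theta)$ items. Read these, and use shared noise to simulate draws with replacement from all the marked items. We analyse the procedure as if the draws were always delivered, and charge $\theta$ for each use.

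### C.2. The Network

Put $z_1=m$. Phase $\ell$ starts with a layer that counts $n_\ell=|z_\ell|$. If $n_\ell\le N_3$, the phases end and we set $J=\ell-1$. Otherwise, if $\ell>1$ and $n_\ell>n_{\ell-1}/\beta$, the network fails.

In the remaining case, choose powers of two $\mu_\ell$ and $1/p_\ell$ with
$$\frac{n_\ell}{2N_1}<\mu_\ell\le\frac{n_\ell}{N_1},\qquad N_3\le p_\ell n_\ell<2N_3 .$$
Put $\rho_\ell=\lfloor\mu_\ell/(800s\beta)\rfloor\ge1$ and $\Delta_\ell=\rho_\ell/(2s)$. Then $\Delta_\ell\ge n_\ell/N_2$, and $s\mu_\ell\le t_0\mu_\ell\le n$.

Given the counts and draws so far, uniform draws from $z_\ell$ are exchangeable under the prior. By Lemma 11, after observing at most $\beta t_0^2/\theta^2$ of them, the network knows a predictive law $\nu_\ell$ with the following property:

$(*)$ The conditional law of $t_0$ further draws from $z_\ell$ is within expected total variation $\theta$ of $\nu_\ell^{\otimes t_0}$.

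Apply Proposition 13 to $\nu_\ell$ and $\mu_\ell$, obtaining $\Omega_\ell$. Let $\mathcal P_\ell$ consist of the vectors $v$ with $\|v\|_1\le\rho_\ell$ that satisfy (3), with $\mu=\mu_\ell$, for some $A\subseteq\Omega_\ell$ of size at most $s$ containing their support. By Proposition 14, we may apply Proposition 15 to $\mathcal P_\ell$ and $\nu_\ell(\cdot\mid\Omega_\ell)$. This gives $\Gamma_\ell$ and $g_\ell$ with $\nu_\ell(\Gamma_\ell)\ge1-2\theta$.

Let $z_{\ell+1}$ consist of the items of $z_\ell$ outside $\Gamma_\ell$. By $(*)$, the mean of $n_{\ell+1}/n_\ell$ is at most $3\theta$, so this ratio exceeds $1/\beta$ with probability at most $3\theta\beta$. The stopping rules ensure that
$$J\le\log n/\log\beta\le\beta .$$

In the last layer, a fresh fair bit for each item splits the input into halves, $m=m^0+m^1$. Both are treated alike, so we drop the superscript on their parts. Write a half as $a_*+\sum_{\ell\le J}a_\ell$, where $a_\ell$ is its part of $z_\ell-z_{\ell+1}$ and $a_*$ is its part of $z_{J+1}$. The layer obtains:

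- the multiset $a_*$;
- the sums $|a_\ell|$ and $g_\ell(a_\ell)$;
- a sample $T_\ell$ of $a_\ell$ at rate $p_\ell$, which is read if it has at most $2N_3/\theta$ items.

Each sample is too large with probability at most $\theta$. The depth is $2J+2$ and the width is $\beta^{O(r)}$, as required.

Call a multiset *rich* if it yields, in at most $\log n$ moves, a sum $\sum_{\ell\le J}w_\ell$ in which each $w_\ell$ yields $\mu_\ell A$ in $\lambda r$ moves for every $A\subseteq\Omega_\ell$ with $|A|\le2s$.

Call $y$ *admissible* for a half if it is rich and lies within $\log n$ moves of some $a_*+\sum_\ell y_\ell$, where each $y_\ell$ is supported in $\Gamma_\ell$ and
$$|y_\ell|=|a_\ell|,\qquad g_\ell(y_\ell)=g_\ell(a_\ell),\qquad\|y_\ell-T_\ell/p_\ell\|_1\le\Delta_\ell .\tag{4}$$
Admissibility is determined by what the network has observed. The network chooses admissible $\widehat m^0$ and $\widehat m^1$ for the two halves and outputs their sum. On any failure it outputs an arbitrary multiset of size $n$.

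### C.3. The True Halves Are Admissible

Condition on $m$ and on the phases. On lists with $u_\ell$ supported in $\Gamma_\ell$, define
$$\sigma(u_1,\dots,u_J)=\Big(S\big(\textstyle\sum_\ell u_\ell\big),\ (|u_\ell|,g_\ell(u_\ell))_{\ell\le J}\Big).\tag{5}$$
This function has at most $2^B$ values, and every $\sigma$-move is a move on the sum of the list.

Apply Lemma 10 to $(a_\ell)_\ell$. Within $\log n$ moves it gives multisets $y_\ell$ that satisfy the two equalities in (4), and
$$\mathbb E\|y_\ell-T_\ell/p_\ell\|_1\le8n_\ell\sqrt{\beta B/N_3}=\theta n_\ell/N_2\le\theta\Delta_\ell .$$
So the inequality in (4) fails with probability at most $\theta$ for each $\ell$.

It remains to check richness, which is trivial if $J=0$. For the analysis only, give each item of the half a uniform tag in $\{1,\dots,J\}$. Let $H_\ell$ consist of its items that lie in $z_\ell$ and have tag $\ell$. These sets are disjoint.

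Apply Lemma 10 to $(H_\ell)_\ell$ with rates $1/\mu_\ell$, using (5) without the $g_\ell$. It gives samples $Q_\ell$ and subsets $Q'_\ell$ such that the half yields $\sum_\ell\mu_\ell Q'_\ell$ in at most $\log n$ moves. Each item of $z_\ell$ belongs to $Q_\ell$ independently with probability $1/(2J\mu_\ell)$. Hence
$$\bar q:=\mathbb E|Q_\ell|\ge64\beta Bt_0^2/\theta^2,\qquad \mathbb E|Q_\ell\setminus Q'_\ell|\le4\sqrt{\beta B\bar q}.$$

Draw a tuple $\tau_\ell$ of $t_0$ items without replacement from $Q_\ell$, or from $z_\ell$ if $|Q_\ell|<\bar q/2$. The second case has probability at most $\theta$. The probability of being in the first case with $\tau_\ell\not\subseteq Q'_\ell$ is at most $8t_0\sqrt{\beta B/\bar q}\le\theta$.

By symmetry, $\tau_\ell$ is a uniform sample without replacement from $z_\ell$. Its law is within $t_0^2/n_\ell\le\theta$ of sampling with replacement. Now average over $m$ and the phases. By $(*)$ and Proposition 13, the multiset $w_\ell=\mu_\ell\tau_\ell$ has the property required for richness, except with probability $3\theta$.

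Each phase thus contributes at most $\theta+3\theta\beta$ to the failure probability, plus $7\theta$ for each half. The total is at most $\beta(3\beta+15)\theta<1/(2\beta)$. Outside this event, both true halves are admissible.

### C.4. Admissible Multisets Are Interchangeable

Let $y,y'$ be admissible for the same half, and let $w$ be rich. We claim that
$$\operatorname{dist}(y+w,y'+w)=O(\lambda\log n).\tag{6}$$

At a cost of $2\log n$ moves, pass to the lists $(y_\ell)$ and $(y'_\ell)$ of (4). Set aside the common part of $y_\ell$ and $y'_\ell$, leaving $u_\ell$ and $u'_\ell$. These have the same value of $g_\ell$ and the same size, which is at most $\Delta_\ell$.

Apply Lemma 9, with the function (5), to each of the lists $(u_\ell)_\ell$ and $(u'_\ell)_\ell$. At a cost of $12\log n$ moves, we may assume that each list involves at most $6B$ distinct elements. Then $v_\ell=u'_\ell-u_\ell$ is supported on at most $12B$ elements of $\Gamma_\ell$, and
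$$\|v_\ell\|_1\le\rho_\ell/s,\qquad g_\ell(v_\ell)=0 .$$
By Proposition 15, $v_\ell=v^1+v^2$ with $v^1,v^2\in\mathcal P_\ell$. Let $A^1,A^2\subseteq\Omega_\ell$ be the corresponding sets, and put $Z=\mu_\ell(A^1\cup A^2)$.

Since $\rho_\ell\le\mu_\ell/2$, inequality (3) applies to $v^1$ at $Z+u_\ell$, and then to $v^2$ at $Z+u_\ell+v^1$. Hence
$$\operatorname{dist}(Z+u_\ell,Z+u'_\ell)=O(\log\beta).$$

Now use $w$ to produce $\sum_\ell w_\ell$. For each $\ell$ in turn, $w_\ell$ yields $Z$ in $\lambda r$ moves, so by (2) we can replace $u_\ell$ by $u'_\ell$ in $2\lambda r+O(\log\beta)$ moves. Finally, restore $w$. The total number of moves is at most
$$16\log n+J\big(2\lambda r+O(\log\beta)\big)=O(\lambda\log n),$$
because $J\le\log n/\log\beta$ and $r=O(\log\beta)$. This proves (6).

When both true halves are admissible, $\widehat m^0$ and $\widehat m^1$ exist, and both $m^1$ and $\widehat m^0$ are rich. Applying (6) along
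$$m^0+m^1\ \longrightarrow\ \widehat m^0+m^1\ \longrightarrow\ \widehat m^0+\widehat m^1$$
gives $\operatorname{dist}(m,\widehat m)=O(\lambda\log n)$. ∎
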